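# Arbitrarily Small Distribution Shifts Make Gradient Descent an Agnostic Learner of Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Under standard cryptographic assumptions, no efficient algorithm learns all small circuits from random examples. Medvedev et al. (2026) ask whether gradient descent on a randomly initialized network can do so once the training distribution is chosen favorably.

We show that it can, that the data hardly needs to change, and that the labels need not come from a circuit. The learner is gradient descent with constant step size and weight decay on a densely connected hard-tanh network of polynomial size. First, mixing an $\varepsilon$ fraction of correctly labeled data into any distribution makes the network correct on every input on which a given small circuit is correct. Second, on an i.i.d. sample, it suffices to multiply the weights of a few examples by factors in $[1-\varepsilon,1]$. The network then interpolates the sample and comes within $\varepsilon$ of the error of the best small circuit. All costs are polynomial in $1/\varepsilon$.

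## 1 Introduction

Choosing and weighting the training data is a central part of deep learning. Medvedev et al. (2026) formalize its computational benefit as *positive distribution shift*: the labeling rule and the test distribution stay fixed, while training inputs come from a more helpful distribution. They show that every small circuit can be learned this way by a network built to decode a description of the circuit from its inputs. Their Open Question 3.3 asks for the same conclusion for gradient descent on a network with a standard activation and a standard random initialization.

Existing results leave two gaps. The results for randomly initialized networks cover special targets, such as parities and juntas. The result for general circuits uses a specially built network and replaces the test distribution entirely. In practice one has a large body of natural data, whose labels follow no small circuit exactly, and one can only adjust it a little. A purpose-built decoder could ignore the natural data, but gradient descent is trained on all of it.

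This paper addresses both gaps. We fix a learner that does not depend on the task, and we let a *curator* make a small change to its data. The curator never changes a label, cannot order the examples, and does not see the initial weights. Our results are as follows.

- **Mixing.** For every input distribution $D$, labeling function and small circuit $C$, there is a distribution $Q$ such that training on $(1-\varepsilon)D+\varepsilon Q$ gives a network that is correct wherever $C$ is correct (Theorem 3.5). If $C$ computes the labels, the network is correct on all $2^n$ inputs.
- **Label noise.** With the ramp loss, mixing achieves the error of the best small circuit up to $\varepsilon$ under arbitrary label noise, provided that $D$ has no heavy atoms (Theorem 3.6).
- **Reweighting.** On an i.i.d. sample, the same error is reached without adding or removing any example. The curator multiplies polynomially many example weights by factors in $[1-\varepsilon,1]$, and computes them efficiently from $C$ (Theorem 4.1).

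The first result answers Open Question 3.3 for our family of networks, in a stronger form: every distribution is within total variation $\varepsilon$ of one on which gradient descent succeeds. The last shows that any efficient learning algorithm can be matched by slightly reweighting the input of one fixed training procedure.

The hyperparameters are polynomially bounded, but they are tuned and far from practical defaults. In particular, the deeper layers start out saturated, and the readout signs stay at their random initial values. We make no claim about ReLU networks without skip connections.

**Related Work.** The closest work is Medvedev et al. (2026), whose general construction builds on the simulations of Abbe and Sandon (2020) and Abbe et al. (2021). Favorable or perturbed input distributions are known to help for parities (Daniely and Malach, 2020; Abbe et al., 2023), decision trees and DNFs (Kalai et al., 2009), and low-dimensional functions (Cornacchia et al., 2025). Daniely (2026) shows that layerwise training learns deep hierarchies when intermediate labels are available. Liu et al. (2017) and Shumailov et al. (2021) steer gradient descent by controlling the sequence of examples.

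On reweighting, Byrd and Lipton (2019) observe that its effect fades as deep networks are trained. Zhai et al. (2023) prove that it has almost no effect on overparameterized linear models and on wide networks in the kernel regime. Theorem 4.1 gives the opposite behavior outside that regime, at a finite time at which the training loss is zero.

Our proofs use several known ideas. Teaching a circuit one gate at a time goes back to Rivest and Sloan (1988). Trimbach and Littman (2019) do so by withholding examples while keeping all labels intact, and Lemma 3.2 combines that idea with the perceptron argument of Novikoff (1962). We analyze one layer by linearization (Jacot et al., 2018; Chizat et al., 2019), and the others through single large steps, as in Damian et al. (2022). Chatziafratis et al. (2019) also use the flat part of the hinge loss to switch examples on and off. The new ingredient is that weight decay turns tiny differences between example weights into a curriculum, while silencing all other examples.

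## 2 The Setting

Inputs lie in $\mathcal X=\{\pm1\}^n$ and labels in $\{\pm1\}$. A task consists of a distribution $D$ on $\mathcal X$ and a labeling rule, which gives the law of $y$ for each $x\in\mathcal X$. The error of $F:\mathcal X\to\mathbb R$ is $\mathrm{err}(F)=\Pr[yF(x)\le0]$, where $x\sim D$. Throughout, $\varepsilon,\delta\in(0,1/2]$.

For $L\le s$, let $\mathcal C$ be the class of threshold circuits with at most $s$ gates and depth at most $L$. A gate computes $\mathrm{sign}(c_0+\sum_{j\ge1}c_jz_j)$, where the $c_j$ are integers, $\sum_{j\ge1}|c_j|\le s$, and the argument is never zero. With $L=s$, this class covers Boolean circuits and finite-precision ReLU networks, up to a polynomial change of size.

### 2.1 Learning Algorithm

Let $\sigma(u)=\max(-1,\min(1,u))$ be the hard-tanh activation. The network has hidden layers $0,\dots,L$ of widths $m_0,\dots,m_L$. Each layer reads the input and all earlier layers, as in Huang et al. (2017):

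$$h_0=x,\qquad u_\ell=W_\ell h_\ell+\beta b_\ell,\qquad h_{\ell+1}=\big(h_\ell,\ \alpha_\ell\,\sigma(u_\ell)\big),\qquad F(x)=\kappa\sum_{\ell=0}^L\alpha_\ell\langle a_\ell,\sigma(u_\ell)\rangle .$$

Here $\alpha_\ell,\beta,\kappa>0$ are scale factors, and the entries of the $a_\ell$ are fixed independent random signs. All other parameters are also initialized independently, with one law for each matrix or vector. The $W_\ell$ and $b_0$ are centered Gaussian, and $b_1,\dots,b_L$ are uniform on an interval.

The parameters $\theta=(W_\ell,b_\ell)_{\ell\le L}$ are trained jointly. Given examples $(x_j,y_j)_{j\le M}$ with multipliers $w_j$, the learner performs $T$ steps

$$\theta_{t+1}=(1-\lambda)\theta_t-\frac{\eta}{M}\sum_{j=1}^M w_j\,\nabla_\theta\,\mathrm{loss}\big(y_jF_t(x_j)\big)$$

and returns $F_T$. Unless stated otherwise, the loss is the hinge loss $\max(0,1-z)$. The ramp loss is $\min(2,\max(0,1-z))$. Derivatives at kinks are taken to be zero.

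A *learner* is a choice of $M$, $T$, $\eta$, $\lambda$, the widths, the scale factors and the initialization parameters. It is *polynomial* in some quantities if all these numbers and their reciprocals are polynomially bounded in them.

### 2.2 Curator Models

**Mixing.** The curator chooses a distribution $Q$ on $\mathcal X$. The learner receives $M$ independent inputs from $(1-\varepsilon)D+\varepsilon Q$, labeled by the true rule. All multipliers equal $1$.

**Reweighting.** The $M$ examples are drawn independently from the task itself. The curator sees them and chooses multipliers $w_j\in[1-\varepsilon,1]$.

In both models the curator knows a circuit $C\in\mathcal C$ and the learner's hyperparameters. It does not know the outcome of the initialization.

## 3 Analysis

We first show how correctly labeled examples, presented in order, can teach a circuit to an idealized network. We then show that gradient descent recovers this order from the example weights. All proofs are in Appendix A. We use the constants

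$$K=8s,\qquad d=n+1+LK,\qquad R=9s^2d,\qquad N=KR,\qquad \lambda=\frac{\varepsilon}{100Nd},\qquad \gamma=4K\lambda .$$

### 3.1 Teaching with Correct Labels

**Definition 3.1 (Plan).** A *plan* is either empty or a sequence of $K$ lessons $(S_k,\xi_k)$, where the $S_k$ are disjoint sets of inputs carrying labels $y(\cdot)$. Each lesson has one of two forms.

- A *single* lesson has $|S_k|=1$ and $\xi_k=0$.
- A *balanced* lesson has between $1$ and $R$ positive inputs, equally many negative inputs, and an odd integer $\xi_k$ with $|\xi_k|\le2Rd+1$.

A nonempty plan defines features $\psi_{\ell,k}:\mathcal X\to\{\pm1\}$ for $1\le\ell\le L$ and $1\le k\le K$. Write
$$\Phi_{\ell,k}(x)=\big(x,\ (\psi_{\ell',k'}(x))_{\ell'<\ell,\ k'<k}\big).$$
For a single lesson, $\psi_{\ell,k}$ is constant and equal to the label of its input. For a balanced lesson,

$$\psi_{\ell,k}(x)=\mathrm{sign}\Big(\xi_k+\sum_{x'\in S_k}y(x')\big\langle\Phi_{\ell,k}(x'),\Phi_{\ell,k}(x)\big\rangle\Big).\tag{1}$$

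The plan *predicts $y$ at $x$* if it is nonempty and $\psi_{L,k}(x)=y$ for all $2s<k\le K$.

In a balanced lesson, the vector $\sum_{x'\in S_k}y(x')\Phi_{\ell,k}(x')$ has even coordinates. The argument in (1) is therefore an odd integer.

To teach $C$, we first add the negation of every gate. We replace each negative weight on a wire from a gate by a positive weight on the wire from its negation. This gives at most $2s$ gates, with nonnegative weights on all wires between gates. We list them in topological order and assign to each a layer equal to its depth. We then pad the list with copies of the output gate, assigned to layer $L$. Call the resulting gates $g_1,\dots,g_K$ and their layers $\ell_1,\dots,\ell_K$.

Algorithm 1 teaches each gate on the inputs where it agrees with the label. Elsewhere the taught feature can differ from the gate only in the direction of the label. By monotonicity, this does not hurt later gates.

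> **Algorithm 1: Teach$(X,y,C)$**
>
> **Input:** a set $X\subseteq\mathcal X$ with labels $y$, having at least $N$ inputs of each label, and a circuit $C\in\mathcal C$.
>
> Set $U=X$. For $k=1,\dots,K$:
>
> 1. Let $\Phi=\Phi_{\ell_k,k}$. Move any positive and any negative input from $U$ to $S_k$.
> 2. As $S_k$ and $U$ change, maintain $q=\sum_{x\in S_k}y(x)\Phi(x)$ and $U^\pm=\{x\in U: g_k(x)=y(x)=\pm1\}$.
> 3. While some $x^+\in U^+$ and $x^-\in U^-$ satisfy $\langle q,\Phi(x^+)-\Phi(x^-)\rangle\le0$, move both from $U$ to $S_k$.
> 4. Set $\xi_k=1-\min_{x\in U^+}\langle q,\Phi(x)\rangle$, or $\xi_k=-2Rd-1$ if $U^+$ is empty.
>
> **Return** $(S_k,\xi_k)_{k\le K}$.

**Lemma 3.2.** *Let $X\subseteq\mathcal X$ carry arbitrary labels $y$, and let $C\in\mathcal C$. There are a plan and a set $Z\subseteq X$ with $|Z|\le2N$ such that:*

1. *all lesson inputs lie in $Z$ and carry their labels from $y$;*
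2. *the plan predicts $y(x)$ at every $x\in X\setminus Z$ with $C(x)=y(x)$.*

*Both can be computed in time $\mathrm{poly}(n,s,|X|)$.*

### 3.2 From Weights to a Curriculum

A *weighted set* is a function $\omega:\mathcal X\to[0,1]$ with labels $y$ on its support, such that $\sum_x\omega(x)\le1$ and every nonzero weight is at least $1/(2M)$. Training on it means using the objective $\sum_x\omega(x)\,\mathrm{loss}(y(x)F(x))$.

**Definition 3.3 (Realizing a plan).** Fix a base weight $p$, and let $p_k=p(1-\lambda/2)(1-\lambda)^{-k}$. The *ideal weight* of $x\in S_k$ is $\omega^*(x)=p_k$, except that one designated positive input in each balanced lesson has $\omega^*(x)=p_k(1+\lambda^2\xi_k)$. A weighted set *realizes* the plan if:

1. every lesson input has its label from the plan and satisfies $|\omega(x)-\omega^*(x)|\le\lambda^3p$;
2. every other input satisfies $|\omega(x)-p|\ge\gamma p$.

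We have $\lambda^2|\xi_k|+\lambda^3\le4Rd\lambda^2\le\lambda/10$ and $(1+\lambda/2)p\le p_k\le(1+2K\lambda)p$. Hence every $x\in S_k$ satisfies

$$p\le\omega^*(x)\le(1+\gamma)p\qquad\text{and}\qquad|\omega(x)/p_k-1|\le\lambda/10.\tag{2}$$

**Lemma 3.4.** *Fix $n,s,L,\varepsilon,\delta,M$ and $p\in[1/(2M),1]$. There is a learner, polynomial in $n,s,1/\varepsilon,1/\delta,M$, whose initialization has the following property with probability at least $1-\delta/2$. For every plan and every weighted set that realizes it, training with the hinge loss gives:*

1. *if $\omega(x)>0$, then $y(x)F_t(x)>-1$ for all $t\le T$, and $y(x)F_T(x)>1$;*
2. *if $\omega(x)=0$ and the plan predicts $y$ at $x$, then $yF_T(x)>0$.*

**Remark.** The first step memorizes each example in layer $0$, with a margin proportional to its weight. Weight decay then shrinks all margins at the same rate. When a margin falls below $1$, that example contributes to one gradient step and is memorized again. The examples therefore return in increasing order of weight.

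The same decay shrinks the biases of the deeper neurons, which leave saturation only during the last $K$ steps. In those steps only the lessons contribute to the gradient. Each deeper neuron receives one large update, becomes one of the features (1), and is saturated from then on.

### 3.3 The Mixing Setting

**Theorem 3.5.** *For all $n,s,L,\varepsilon,\delta$ there is a learner, polynomial in $n,s,1/\varepsilon,1/\delta$, with the following property. For every distribution $D$, every $f:\mathcal X\to\{\pm1\}$ and every $C\in\mathcal C$, there is a distribution $Q$ that does not depend on $\delta$ such that training on $(1-\varepsilon)D+\varepsilon Q$, labeled by $f$, gives*

$$f(x)F_T(x)>0\quad\text{for every }x\in\mathcal X\text{ with }C(x)=f(x)$$

*with probability at least $1-\delta$. In particular, a suitable $Q$ gives $\mathrm{err}(F_T)\le\min_{C\in\mathcal C}\mathrm{err}(C)$.*

With random labels, one input can appear with both labels, and its hinge loss never vanishes. The ramp loss avoids this problem.

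**Theorem 3.6.** *For all $n,s,L,\varepsilon,\delta$ there is a ramp-loss learner, polynomial in $n,s,1/\varepsilon,1/\delta$, with the following property. For every $D$ and every labeling rule, there is a $Q$ such that training on $(1-\varepsilon)D+\varepsilon Q$ gives*

$$\mathrm{err}(F_T)\le\min_{C\in\mathcal C}\mathrm{err}(C)+\varepsilon+M\max_xD(x)$$

*with probability at least $1-\delta$.*

**Remark.** The last term accounts for memorized noisy labels. It equals $M2^{-n}$ for the uniform distribution.

A polynomial dependence on $1/\varepsilon$ cannot be avoided. If $\varepsilon M\ll1$, the sample most likely contains no draw from $Q$. No efficient learner can then predict a pseudorandom function on uniform inputs (Goldreich et al., 1986).

## 4 The Reweighting Setting

By (2), all ideal weights lie within a factor $1+\gamma$ of each other. The lessons can therefore be taken from an ordinary sample, by making them slightly lighter than the other examples.

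**Theorem 4.1.** *For all $n,s,L,\varepsilon,\delta$ there is $M_0=\mathrm{poly}(n,s,1/\varepsilon,1/\delta)$ such that, for each $M\ge M_0$, some learner polynomial in $n,s,1/\varepsilon,1/\delta,M$ has the following property.*

*Suppose that the labels are an arbitrary function of the input, or that they are random and $\max_xD(x)\le\varepsilon\delta/(2M^2)$. Then, with probability at least $1-\delta$ over the sample and the initialization, for every $C\in\mathcal C$ there are multipliers $w_j\in[1-\varepsilon,1]$ such that:*

1. *at most $2N$ multipliers differ from $1$;*
2. *the multipliers are computed in polynomial time from the sample and $C$ alone;*
3. *$F_T$ has zero hinge loss on the sample, and $\mathrm{err}(F_T)\le\mathrm{err}(C)+\varepsilon$.*

**Remark.** The circuit may depend on the sample. A curator can thus run any efficient learning algorithm with outputs in $\mathcal C$ and convert its hypothesis into multipliers. Gradient descent then matches that algorithm up to $\varepsilon$.

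With all multipliers equal to $1$, the sample realizes the empty plan. The same learner still reaches zero loss, but the proof of Lemma 3.4 shows that layers $1,\dots,L$ never receive a gradient.

## 5 Conclusion

For one family of randomly initialized networks, an inverse-polynomial change to the data lets gradient descent compete with every small circuit. The change can be an admixture of correctly labeled examples or a reweighting of a given sample. Our analysis relies on memorization, and so on repeated passes over the data. It remains open whether such small shifts suffice for one-pass training, or for ReLU networks at their usual initialization scale.

## A Proofs to Theorems and Lemmas

We write $a=b\pm c$ for $|a-b|\le c$. We use McDiarmid's inequality: if $Y$ is a function of $k$ independent variables, and changing one of them changes $Y$ by at most $c$, then $\Pr[Y-\mathbb EY\ge t]\le\exp(-2t^2/(kc^2))$. For sums this is Hoeffding's inequality.

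### A.1 Proof to Lemma 3.2

**Degenerate cases.** If $|X|\le2N$, take the empty plan and $Z=X$.

Otherwise, suppose that some label occurs fewer than $N$ times. The other label then occurs more than $N\ge K$ times, and we take $K$ single lessons with that label. This plan predicts that label everywhere. Let $Z$ consist of the lesson inputs and all inputs with the rare label.

**The main case.** If both labels occur at least $N$ times, run Algorithm 1 and let $Z=\bigcup_kS_k$. We prove by induction on $k$ that lesson $k$ uses at most $R$ pairs, and that afterwards

$$y(x)\,\psi_{\ell_k,k}(x)\ge y(x)\,g_k(x)\qquad\text{for all }x\in U.\tag{3}$$

The set $U$ only shrinks, so (3) remains true later.

Earlier lessons have used at most $(k-1)R<N$ inputs of each label, so Step 1 is possible. Every gate $g_i$ that feeds $g_k$ has $i<k$ and $\ell_i<\ell_k$. Thus $\psi_{\ell_i,i}$ is a coordinate of $\Phi=\Phi_{\ell_k,k}$.

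Let $c_0$ be the constant term of $g_k$. Let $c$ be its weight vector, with the weight of $g_i$ placed on the coordinate $\psi_{\ell_i,i}$. Then $\|c\|_2\le\|c\|_1\le s$.

For $x\in U^+\cup U^-$, the argument of $g_k$ is a nonzero integer with sign $y(x)$. The weights on gates are nonnegative. So, by (3) for earlier lessons, replacing each $g_i$ by $\psi_{\ell_i,i}$ can only move the argument in the direction of $y(x)$. Hence $y(x)(c_0+\langle c,\Phi(x)\rangle)\ge1$, and

$$\langle c,\Phi(x^+)-\Phi(x^-)\rangle\ge2\qquad\text{for all }x^+\in U^+,\ x^-\in U^-.$$

Suppose that $S_k$ holds $j$ pairs. The first pair contributes at least $-2s$ to $\langle c,q\rangle$, so $\langle c,q\rangle\ge2(j-1)-2s$. Each pair adds to $q$ a vector of squared norm at most $4d$. In Step 3 this vector has a nonpositive inner product with $q$, so $\|q\|^2\le4dj$. By the Cauchy–Schwarz inequality,
$$j\le1+s+s\sqrt{dj}\le3s\sqrt{dj}.$$
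Therefore $j\le9s^2d=R$.

The values $\langle q,\Phi(x)\rangle$ are even integers of absolute value at most $2Rd$. When the loop stops, every value on $U^+$ exceeds every value on $U^-$, and so exceeds it by at least $2$. The number $\xi_k$ in Step 4 is thus odd and has $|\xi_k|\le2Rd+1$. It makes $\psi_{\ell_k,k}$ equal to $+1$ on $U^+$ and $-1$ on $U^-$. For all other $x\in U$, the right side of (3) is $-1$. This proves (3).

For $k>2s$ we have $g_k=C$ and $\ell_k=L$, so (3) gives part 2 of the lemma. Finally, $|Z|\le2KR=2N$, and each step takes polynomial time. ∎

### A.2 Proof to Lemma 3.4

**The learner.** The weight decay is the constant $\lambda$ of Section 3. Let $\tau_t=(1-\lambda)^{-t}$, and let $t_0$ be the least integer with $\tau_{t_0}\ge16M^2$. Set

$$T=t_0+K+1,\qquad\Lambda=\tau_{t_0}/p,\qquad\beta=1/\lambda,\qquad\phi=\lambda/30 .$$

Then $\Lambda\ge16M^2$ and $\tau_T\le\tau_{t_0}/(1-2K\lambda)\le2\Lambda$.

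We call the neurons in layers $1,\dots,L$ *deep*. These layers have width $m=\lceil(40Nd)^2\ln(8LK/\delta)\rceil$, and

$$\alpha_1=\dots=\alpha_{L-1}=\sqrt{K/m},\qquad\alpha_L=8L\sqrt{K/m},\qquad\kappa=\frac{\phi}{m\alpha_L}.$$

Layer $L$ therefore always contributes at most $\phi$ to $|F|$. Layers $1,\dots,L-1$ together contribute at most $\phi/8$.

The remaining choices depend on a large integer $v$:

$$m_0=v^8,\qquad\alpha_0=v^{-5},\qquad\eta=\sqrt{\frac\pi2}\cdot\frac{(1-\lambda)\Lambda v^3}{\kappa^2(n+\beta^2)}.$$

The entries of $W_0$ and $\beta b_0$ start as $\mathcal N(0,v^2/(n+1))$. The entries of $W_1,\dots,W_L$ start as $\mathcal N(0,v^{-12})$. For a deep neuron $i$, the initial value $B_i$ of $\beta b_i$ is uniform on $[\tau_{t_0},\tau_{t_0+K}]$.

In this proof, $O(\cdot)$ hides factors that are polynomial in $n,s,1/\varepsilon,1/\delta,M$ and independent of $v$. We take $v$ to be a sufficiently large polynomial in the same quantities.

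Write $u_{i,t}(x)$ for the pre-activation of neuron $i$ at time $t$, and $\ell(i)$ for its layer. Write $h_{\ell,t}(x)$ for the input of layer $\ell$ at time $t$. Since $|\sigma|\le1$, for $\ell\le L$ we always have

$$\|h_{\ell,t}(x)\|_1=O(v^3),\qquad\|h_{\ell,t}(x)\|_2^2\le n+v^{-2}+(L-1)K\le d.\tag{4}$$

**Good initializations.** The *cohort* $I_{\ell,k}$ is the set of neurons in layer $\ell\ge1$ with $\tau_{t_0+k-1}<B_i<\tau_{t_0+k}$. We claim that, with probability at least $1-\delta/2$, the following hold for all $t\le T$ and all $x\ne x'$ in $\mathcal X$.

- **(E1)** Every cohort satisfies $K|I_{\ell,k}|/m=1\pm1/(20Rd)$.
- **(E2)** Every deep neuron has $|B_i-\tau_t|\ge1/v$, and its initial weights are at most $v^{-5}$ in absolute value.
- **(E3)** In layer $0$, the fraction of neurons with $|u_{i,0}(x)|\le\tau_t-1/v$ is $\sqrt{2/\pi}\,\tau_t/v\pm O(v^{-2})$. The same holds with $\tau_t+1/v$ in place of $\tau_t-1/v$.
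- **(E4)** In layer $0$, the fraction of neurons with both $|u_{i,0}(x)|\le2\tau_T$ and $|u_{i,0}(x')|\le2\tau_T$ is $O(v^{-2})$.
- **(E5)** In layer $0$, $\big|\sum_ia_i\,\sigma(u_{i,0}(x)/\tau_t)\big|\le v^{9/2}$.

For (E1), the $K$ cohort probabilities sum to $1$ and differ by factors of at most $1+2K\lambda$. So $K$ times each of them is $1\pm1/(40Rd)$. By Hoeffding's inequality and the choice of $m$, all $LK$ empirical fractions are within $1/(40Nd)$ of their means, except with probability $\delta/4$.

For (E2), the density of $B_i$ is at most $1/\lambda$, so the first part fails with probability $O(1/v)$. The second part fails with probability $O(v^8e^{-v^2/2})$.

For (E3), we have $u_{i,0}(x)\sim\mathcal N(0,v^2)$, so the expected fractions have the stated form. For (E4), the correlation between $u_{i,0}(x)$ and $u_{i,0}(x')$ is $(\langle x,x'\rangle+1)/(n+1)$. Its absolute value is at most $(n-1)/(n+1)$, so the joint density is at most $\sqrt n/v^2$. Each fraction in (E3) and (E4) is within $v^{-3}$ of its mean, except with probability $2e^{-2v^2}$.

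Each inequality in (E5) fails with probability at most $2e^{-v/2}$. There are at most $4(T+1)4^n$ conditions in (E3)–(E5), so a union bound proves the claim.

Fix a good initialization, a plan, and a weighted set that realizes the plan.

**The induction.** Let $\nu(x)=\omega(x)y(x)$. Call $x$ *active* at step $r$ if $\omega(x)>0$ and $y(x)F_r(x)<1$. Let $A_r$ be the set of active inputs. Unrolling the update gives

$$\tau_t\theta_t=\theta_0+\eta\sum_{r<t}\tau_{r+1}\sum_{x'\in A_r}\nu(x')\nabla F_r(x').\tag{5}$$

A deep neuron is *fresh* at time $t$ if its weights and bias have received zero gradient at all steps before $t$. By (4) and (E2), a fresh neuron satisfies

$$u_{i,t}(x)=\big(B_i\pm O(v^{-2})\big)/\tau_t\qquad\text{for all }x.\tag{6}$$

By (E2) again, it is unsaturated on all inputs if $B_i<\tau_t$, and saturated on all inputs otherwise. We prove the following statement for $t=0,\dots,T$.

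> **(H$_t$)** Let $i\in I_{\ell,k}$. If the plan is empty or $t\le t_0+k$, then $i$ is fresh. Otherwise, $i$ has received a gradient only at step $t_0+k$, and for all $x$ we have $|u_{i,t}(x)|>1$ and $\sigma(u_{i,t}(x))=a_i\psi_{\ell,k}(x)$.

Statement (H$_0$) is trivial. Assume (H$_r$) for all $r\le t$.

**Step 1: the backward signal.** Let $r\le t$. Write the derivative of $F_r(x)$ with respect to the output $\sigma(u_i)$ of neuron $i$ as $\kappa\alpha_{\ell(i)}\hat a_{i,r}$. By the chain rule,

$$\hat a_{i,r}=a_i+\sum_{j:\ \ell(j)>\ell(i)}\alpha_{\ell(j)}\,\hat a_{j,r}\,\sigma'(u_{j,r}(x))\,W_{ji},$$

where $W_{ji}$ is the weight from $i$ to $j$ at time $r$. By (H$_r$) and (6), the factor $\sigma'(u_{j,r}(x))$ does not depend on $x$. It is nonzero only for fresh neurons $j$, which have $|W_{ji}|\le v^{-5}$. The sum has at most $Lm$ terms. Working down from layer $L$, we conclude that $\hat a_{i,r}$ does not depend on $x$ and equals $a_i\pm O(v^{-5})$.

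**Step 2: layer 0 memorizes.** For a neuron $i$ in layer $0$, equation (5) gives $\tau_tu_{i,t}(x)=u_{i,0}(x)+\Delta_{i,t}(x)$, where

$$\Delta_{i,t}(x)=\eta\kappa\alpha_0\sum_{r<t}\tau_{r+1}\,\hat a_{i,r}\sum_{x'\in A_r}\nu(x')\,\sigma'(u_{i,r}(x'))\,\big(\langle x',x\rangle+\beta^2\big).$$

Since $\eta\alpha_0=O(v^{-2})$, we have $|\Delta_{i,t}(x)|<1/v$, and likewise at earlier times. We can write

$$\sigma(u_{i,t}(x))=\sigma(u_{i,0}(x)/\tau_t)+\chi_{i,t}(x)\,\Delta_{i,t}(x)/\tau_t$$

with $\chi_{i,t}(x)\in[0,1]$. Here $\chi_{i,t}(x)=1$ if $|u_{i,0}(x)|\le\tau_t-1/v$, and $\chi_{i,t}(x)=0$ if $|u_{i,0}(x)|>\tau_t+1/v$. The same two implications hold for $\sigma'(u_{i,r}(x'))$, with $x'$ and $\tau_r$ in place of $x$ and $\tau_t$.

By (E5), the first terms contribute $O(v^{-1/2})$ to $F_t(x)$. Since $\alpha_0^2m_0=v^{-2}$, the second terms contribute

$$\frac{\eta\kappa^2v^{-2}}{\tau_t}\sum_{r<t}\tau_{r+1}\sum_{x'\in A_r}\nu(x')\big(\langle x',x\rangle+\beta^2\big)\,\Pi_r(x',x),$$

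where
$$\Pi_r(x',x)=\frac1{m_0}\sum_ia_i\hat a_{i,r}\,\chi_{i,t}(x)\,\sigma'(u_{i,r}(x')).$$

By Step 1, (E3) and $\tau_r\le\tau_t$, we have $\Pi_r(x,x)=\sqrt{2/\pi}\,\tau_r/v\pm O(v^{-2})$. By (E4), $|\Pi_r(x',x)|=O(v^{-2})$ for $x'\ne x$. The prefactor $\eta\kappa^2v^{-2}$ is $O(v)$. Substituting the value of $\eta$, we find that layer $0$ contributes

$$\frac{\Lambda\nu(x)}{\tau_t}\sum_{r<t:\ x\in A_r}\tau_r^2\ \pm\ O(v^{-1/2}).\tag{7}$$

For large $v$, the error term in (7) is at most $\phi/8$. The deep layers add at most $9\phi/8$. Hence every $x$ with $\omega(x)>0$ satisfies

$$y(x)F_t(x)=\frac{\Lambda\omega(x)}{\tau_t}\sum_{r<t:\ x\in A_r}\tau_r^2\ \pm\ \frac\lambda{20}.\tag{8}$$

The same formula holds at all earlier times.

**Step 3: which examples are active.** In this step we consider only times up to $t$. By (8), every input in the support is active at step $0$. After that, up to and including its second activation, its margin at time $r$ is $\Lambda\omega(x)/\tau_r\pm\lambda/20$.

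There is no third activation. If the second one occurs at step $r$, then $\tau_r\ge\Lambda\omega(x)/2$. By (8), every later margin is at least

$$\frac{(\Lambda\omega(x))^3}{4\tau_T}-1\ \ge\ \frac{\Lambda^2}{64M^3}-1\ \ge\ 4M-1\ >\ 1 .$$

To locate the second activation, recall that $\Lambda p=\tau_{t_0}$. There are three cases.

- If $\omega(x)\le(1-\gamma)p$, then $\Lambda\omega(x)/\tau_{t_0}\le1-\gamma$. The second activation occurs no later than step $t_0$.
- If $\omega(x)\ge(1+\gamma)p$, then $\Lambda\omega(x)/\tau_T\ge(1+4K\lambda)(1-2K\lambda)\ge1+K\lambda$. The margin stays above $1$, and there is no second activation.
- If $x\in S_k$, we use (2). For $r<t_0+k$, we have $\Lambda\omega(x)/\tau_r\ge(1+\lambda/2)(1-\lambda/10)>1+\lambda/20$. For $r=t_0+k$, this ratio is at most $(1-\lambda/2)(1+\lambda/10)<1-\lambda/20$. The second activation occurs exactly at step $t_0+k$.

Consequently, for $1\le k\le K$ with $t_0+k\le t$, we have $A_{t_0+k}=S_k$. If the plan is empty, these active sets are empty.

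**Step 4: the deep neurons.** Let $t<T$. We prove (H$_{t+1}$).

If $t\le t_0$, every deep neuron is saturated. If $t>t_0$ and the plan is empty, no example is active. In both cases no deep neuron receives a gradient. In the remaining case, the only unsaturated deep neurons are those of cohort $t-t_0$. This proves the claims in (H$_{t+1}$) about which neurons have received a gradient.

It remains to compute the output of $i\in I_{\ell,k}$ at time $t+1$, when the plan is nonempty and $r:=t_0+k\le t$. We use induction on $\ell$. Fix $x$, and let
$$H(x')=\langle h_{\ell,r}(x'),h_{\ell,t+1}(x)\rangle .$$
By (4), $|H(x')|\le d$. Equation (5) and Steps 1 and 3 give

$$\tau_{t+1}u_{i,t+1}(x)=B_i\pm O(v^{-2})+\eta\,\tau_{r+1}\,\kappa\alpha_\ell\,\hat a_{i,r}\,p_k\,\Sigma,\qquad\Sigma=\sum_{x'\in S_k}\frac{\nu(x')}{p_k}\big(\lambda^{-2}+H(x')\big).\tag{9}$$

We claim that $\psi_{\ell,k}(x)\,\Sigma\ge1/2$. For a single lesson this follows from $(1-\lambda^3)(\lambda^{-2}-d)\ge1/2$.

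For a balanced lesson the labels sum to zero, so Definition 3.3 gives

$$\Sigma=\xi_k+\sum_{x'\in S_k}y(x')H(x')\ \pm\ \Big(\lambda^2|\xi_k|d+2R\lambda^3(\lambda^{-2}+d)\Big).$$

The error term is at most $3Rd^2\lambda^2+4R\lambda\le1/20$. We split $H(x')$ into four parts.

- The input coordinates contribute $\langle x',x\rangle$.
- Layer $0$ contributes $\pm v^{-2}$.
- Consider a cohort $I_{\ell',k'}$ with $\ell'<\ell$ and $k'<k$. Each of its neurons $j$ outputs $a_j\psi_{\ell',k'}$ at time $r$ by (H$_r$), and at time $t+1$ by the induction on $\ell$. By (E1), the cohort contributes $\psi_{\ell',k'}(x')\psi_{\ell',k'}(x)\pm1/(20Rd)$.
- All other deep neurons below layer $\ell$ are fresh at time $r$. By (6), their total contribution is a number that does not depend on $x'$, up to an error $O(v^{-2})$.

The number in the last part cancels because the lesson is balanced. There are fewer than $d$ cohorts and at most $2R$ inputs in $S_k$. Therefore

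$$\Sigma=\xi_k+\sum_{x'\in S_k}y(x')\big\langle\Phi_{\ell,k}(x'),\Phi_{\ell,k}(x)\big\rangle\ \pm\ \Big(\frac1{20}+\frac1{10}+O(v^{-2})\Big).$$

The main term is the odd integer in (1), which proves the claim.

The last term of (9) thus has sign $a_i\psi_{\ell,k}(x)$ and absolute value at least $\eta\kappa\alpha_\ell\,p/4$. This bound grows as $v^3$, so it exceeds $2\tau_T+1$ for large $v$. Since $|B_i|\le\tau_T$, we get $|u_{i,t+1}(x)|>1$ and $\sigma(u_{i,t+1}(x))=a_i\psi_{\ell,k}(x)$. The induction is complete.

**The final network.** Part 1 of the lemma follows from (8) and from Step 3 with $t=T$.

For part 2, let $\omega(x)=0$, and suppose that the plan predicts $y$ at $x$. By (E1), the $3K/4$ cohorts $I_{L,k}$ with $k>2s$ contain at least $0.7m$ neurons. By (H$_T$), each of them has $a_i\sigma(u_{i,T}(x))=y$. So layer $L$ contributes at least $0.4\phi$ to $yF_T(x)$. The other deep layers contribute at least $-\phi/8$. By (7), so does layer $0$. Hence $yF_T(x)\ge0.15\phi>0$. ∎

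### A.3 Proof to Theorems 3.5 and 3.6

We treat both theorems together. Let $\mu(x)=\mathbb E[y\mid x]$. For Theorem 3.5, set $\rho=1$ and note that $\mu=f$. For Theorem 3.6, set $\rho=\varepsilon$ and let $C$ minimize the error over $\mathcal C$. Use the learner of Lemma 3.4 with

$$p=\frac{\varepsilon\rho}{20N},\qquad M=\Big\lceil\frac{2\,(n+\ln(4/\delta))}{p^2\lambda^6}\Big\rceil .$$

Call $x$ *clear* if $|\mu(x)|\ge\rho$. At an input that is not clear, the conditional errors of the two labels differ by less than $\varepsilon$.

An output of exactly zero counts as an error on both labels. We break such ties by predicting $+1$, which does not affect any input where $F_T\neq0$; the error in Theorem 3.6 is that of the resulting $\pm1$ classifier. If no input is clear, Theorem 3.6 is then immediate. Otherwise, fix a clear input $x_\circ$.

**The distribution.** Let $X$ be the set of clear inputs $x\ne x_\circ$ with $D(x)|\mu(x)|\le p/2$. Apply Lemma 3.2 to $X$, the labels $\mathrm{sign}\,\mu$ and the circuit $C$. This gives a plan and a set $Z$. Define $D'$ in three stages.

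1. For $x\in Z$, choose $D'(x)$ so that $D'(x)|\mu(x)|$ equals $\omega^*(x)$ if $x$ is in a lesson, and $2p$ otherwise.
2. For $x\notin Z$, set $D'(x)=(1-\varepsilon/2)D(x)$. If $D'(x)|\mu(x)|$ is within $2\gamma p$ of $p$, lower $D'(x)$ until this product equals $(1-2\gamma)p$.
3. Add all remaining probability to $x_\circ$.

Stage 1 uses mass at most $2N\cdot2p/\rho=\varepsilon/5$. So Stage 3 adds at least $3\varepsilon/10$, and $D'(x_\circ)|\mu(x_\circ)|\ge2p$.

On $Z$ we have $D'\ge D$, by (2) and the definition of $X$. Elsewhere,
$$D'\ge(1-\varepsilon/2)(1-4\gamma)D\ge(1-\varepsilon)D.$$
Thus $D'=(1-\varepsilon)D+\varepsilon Q$ for some distribution $Q$. Nothing in this construction depends on $\delta$.

**The sample realizes the plan.** Let $\nu(x)=\frac1M\sum_{j:\,x_j=x}y_j$, whose mean is $D'(x)\mu(x)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$,

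$$|\nu(x)-D'(x)\mu(x)|\le\lambda^3p\qquad\text{for all }x\in\mathcal X.$$

Assume this event and the event of Lemma 3.4. The weights $\omega=|\nu|$ sum to at most $1$, and each nonzero weight is at least $1/M$. Give them the labels $\mathrm{sign}\,\nu$. Since $\lambda^3\le\gamma$, this weighted set realizes the plan.

In Theorem 3.5, training on the sample is exactly training on $\omega$. In Theorem 3.6, the negative gradient of the ramp objective is
$$\sum_x\nu(x)\,\mathbf 1[\,|F_t(x)|<1\,]\,\nabla F_t(x).$$
This equals the negative gradient of the hinge objective on $\omega$ whenever all margins on the support of $\omega$ exceed $-1$. By part 1 of Lemma 3.4 and induction on $t$, the two trajectories coincide.

**The predictions.** Every clear input outside $X\setminus Z$ has $D'(x)|\mu(x)|\ge p/4>\lambda^3p$, so it appears in the sample. Consider a clear input $x$ that is not in the sample and has $C(x)=\mathrm{sign}\,\mu(x)$. It lies in $X\setminus Z$. By Lemmas 3.2 and 3.4, $F_T(x)$ has the sign of $\mu(x)$.

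For Theorem 3.5, every input is clear, and sampled inputs are classified correctly by part 1 of Lemma 3.4. This proves the theorem.

For Theorem 3.6, the sampled inputs have $D$-mass at most $M\max_xD(x)$. At any other clear input, either the network predicts the more likely label or $C$ predicts the less likely one. In both cases the conditional error of the network is at most that of $C$. At the inputs that are not clear, it is larger by at most $\varepsilon$. ∎

### A.4 Proof to Theorem 4.1

**The multipliers.** Use the learner of Lemma 3.4 with $p=1/((1+\gamma)M)$. If the labels are random, some input is repeated with probability at most $\binom M2\max_xD(x)\le\delta/8$, and we discard this event. In both cases of the theorem, each sampled input now has a single label.

Let $X$ be the set of inputs that occur exactly once. Given $C$, apply Lemma 3.2 to $X$. Set $w_j=M\omega^*(x_j)$ if $x_j$ lies in a lesson, and $w_j=1$ otherwise. By (2), all multipliers lie in $[1/(1+\gamma),1]\subseteq[1-\varepsilon,1]$. Parts 1 and 2 of the theorem follow.

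Let $\omega(x)=\frac1M\sum_{j:\,x_j=x}w_j$. Outside the lessons, each weight is either $0$ or at least $1/M=(1+\gamma)p$. So $\omega$ realizes the plan. On the event of Lemma 3.4, the final hinge loss is zero.

**Generalization.** We use a Good–Turing argument (see McAllester and Schapire, 2000). For a plan $\pi$ and a circuit $C$, define

$$E_{\pi,C}=\{(x,y):\ C(x)=y\text{ and }\pi\text{ does not predict }y\text{ at }x\}.$$

A plan is described by at most $2N$ labeled inputs, their lesson numbers and $K$ bounded integers. In a circuit we may assume $|c_0|\le s+1$ at each gate. So there are at most $2^\Gamma$ sets $E_{\pi,C}$, where $\Gamma=\mathrm{poly}(n,s)$ does not depend on $M$.

Fix one such set $E$. Let $e(x)$ be the probability that an example has input $x$ and lies in $E$. Let $G$ count the sample examples in $E$ whose input occurs exactly once. Put $\zeta=M^{-3/4}$ and

$$Y=\sum_{x\text{ not sampled},\ D(x)\le\zeta}e(x)\ -\ \frac GM .$$

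Then
$$\mathbb EY\le\sum_xe(x)\big[(1-D(x))^M-(1-D(x))^{M-1}\big]\le0.$$
Replacing one example changes $Y$ by at most $\zeta+2/M\le3\zeta$. McDiarmid's inequality gives

$$\Pr[Y>\varepsilon/4]\le\exp\big(-\varepsilon^2\sqrt M/72\big).$$

Also, every input with $D(x)>\zeta$ is sampled, except with probability $M^{3/4}\exp(-M^{1/4})$. Choose the polynomial $M_0$ so that every $M\ge M_0$ satisfies $2N/M\le\varepsilon/4$ and

$$2^\Gamma\exp\big(-\varepsilon^2\sqrt M/72\big)+M^{3/4}\exp\big(-M^{1/4}\big)\le\delta/4 .$$

With probability at least $1-\delta/4$, all the sets $E$ then satisfy $\sum_{x\text{ not sampled}}e(x)\le G/M+\varepsilon/4$.

Now take any $C$, and let $\pi$ be the plan chosen for it. By Lemma 3.2, the set $E_{\pi,C}$ has $G\le2N$. So a test example has an unsampled input and lies in $E_{\pi,C}$ with probability at most $\varepsilon/2$.

By part 2 of Lemma 3.4, the network errs on a test example with an unsampled input only if $C$ errs on it or it lies in $E_{\pi,C}$. These examples contribute at most $\mathrm{err}(C)+\varepsilon/2$ to the error. Sampled inputs contribute nothing when the labels are deterministic, and at most $M\max_xD(x)\le\varepsilon/2$ otherwise.

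Hence $\mathrm{err}(F_T)\le\mathrm{err}(C)+\varepsilon$. The total failure probability is at most $\delta/2+\delta/8+\delta/4<\delta$. ∎
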